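# Arc-based Traffic Assignment: Polynomial-Size Condensed DAGs with Near-Optimal Routes under Bounded Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an arc-based traffic assignment model, travelers choose one arc at a time. To keep them off cycles, Chiu, Maheshwari, Su and Sastry route them on a *Condensed DAG* (CoDAG), an unfolding of the network that contains every acyclic route and can be exponentially large. We determine how large the unfolding must be when every latency stays between its free-flow value and $\kappa$ times that value. For fixed $\kappa$ and $\varepsilon>0$, every directed network has a cycle-free unfolding of polynomial size that lists no route twice and contains a $(1+\varepsilon)$-optimal route for all such latency vectors at once. For each fixed $\kappa>1$ and small $\varepsilon\ge1/n$, the worst-case size over networks of size $n$ is $n^{\Theta(\log(1/\varepsilon))}$. The unfolding can be built in advance in quasi-polynomial time, or grown online in polynomial time per latency vector. With integer free-flow times and bounded doubling dimension, $\varepsilon=0$ is attainable with size polynomial in $n$ and the trip time. The logit equilibrium on these graphs is a Wardrop equilibrium of the whole network up to a factor $1+\varepsilon$ and the usual entropy term.

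## I. INTRODUCTION

Arc-based traffic assignment models (TAMs) were introduced to avoid listing routes [2]–[5]. They load a network by one backward and one forward recursion, in which a traveler's choice depends only on her current node. On a network with two-way streets, such a traveler may drive in circles.

One remedy is to discard routes. Dial [2] keeps only arcs that lead away from the origin, and current solvers use similar acyclicity filters [6]. However, a filter fixed at free flow may discard every good route once the network is congested. Prism and resource constraints [7], [8] bound the length of a trip, but a trip within the bound may still contain a cycle. Chiu, Maheshwari, Su and Sastry [1] instead replicate nodes and arcs to form a directed acyclic graph (DAG) whose paths are exactly the acyclic routes. They characterize the equilibrium on this CoDAG and study how it is learned, but leave the minimization of its size open. That size can be exponential, which brings back the enumeration problem.

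We ask whether an arc-based model can be *cycle-free*, *small*, and *accurate under congestion* at the same time. Suppose that congestion multiplies each free-flow time by an unknown factor in $[1,\kappa]$. We seek one DAG that has no cyclic trips and contains a nearly optimal route whatever these factors are. We show that one of polynomial size exists on every network, and we find how the exponent depends on the accuracy.

The construction extends Dial's rule. A traveler remembers a list of *landmarks* on her trip and must keep moving away from each of them. We give a rule for forgetting landmarks that still excludes all cycles. On any route that can be optimal, the list exceeds $K$ entries only on a fraction of the trip that is exponentially small in $K$. These rare portions can be replaced by fixed substitutes.

The routes that can be optimal have bounded *stretch*, a criterion used for alternative routes [9] and, under the name local detouredness, in route choice [10]. The equilibrium algorithms in [10], [11] visit such routes one at a time. Nagae [11] poses the search for realistic and tractable choice sets as an open challenge. DAG covers and DAG projections [12], [13] approximate distances in a directed graph by DAGs, but for one fixed length function. Ben-Basat and Gabizon [14] study automata for simple paths with few arcs. Our forgetting rule adapts Riesz's rising sun lemma [15], and its analysis is a John–Nirenberg argument [16]. The underlying principle, that a curve of bounded length is nearly straight at most places and scales, is familiar from Jones [17]. Our lower bound uses the standard splicing argument for automata and the standard estimate for expander walks [18].

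We prove the following, for latencies within a factor $\kappa$ of free flow.

1. Every network of size $n$ has a cycle-free, $(1+\varepsilon)$-accurate DAG of size $(n\kappa/\varepsilon)^{O(\kappa^2\log(\kappa/\varepsilon))}$ that lists no route twice (Theorem 1).
2. For every fixed $\kappa>1$ and small $\varepsilon\ge1/n$, size $n^{\Omega(\log(1/\varepsilon))}$ is necessary, even on two-way networks (Theorem 2).
3. For integer free-flow times, fixed $\kappa$ and bounded doubling dimension, all routes that can be optimal fit in a DAG of size polynomial in $n$ and the trip time (Theorem 3).

Section II defines the model, and Section III states these results. Section IV draws the consequences for equilibrium and learning. Section V discusses limitations. Complete proofs are in the Appendix.

*Notation.* We write $|X|$ for the cardinality of a finite set or the Lebesgue measure of a set of times. Running times count arithmetic operations.

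## II. CONDENSED DAGS UNDER BOUNDED CONGESTION

### A. Setup

Let $G_O=(I_O,A_O)$ be a directed network of size $n=|I_O|+|A_O|$, with an origin $o$ and a destination $d\ne o$ reachable from it. With several origin-destination pairs, one builds a DAG for each. Arc $a$ has free-flow time $\ell_a>0$, also called its length, and $D(u,v)$ is the free-flow distance from $u$ to $v$. A network is *two-way* if its arcs come in opposite pairs of equal length.

For a walk $v_0=o,v_1,\dots,v_p=d$, let $t_j$ be the length of its first $j$ arcs, and put $D_{ij}=D(v_i,v_j)$. A *route* is such a walk with no repeated node. The *stretch* of the walk is
$$\max_{i<j}\ (t_j-t_i)/D_{ij},$$
which is finite exactly for routes.

The admissible latency vectors form the set
$$\mathcal C_\kappa=\{c\in\mathbb R^{A_O}:\ \ell_a\le c_a\le\kappa\ell_a\ \text{ for all }a\}.$$
Write $c(r)$ for the latency of route $r$, and $\operatorname{opt}(c)$ for its minimum over all routes. If $c\in\mathcal C_\kappa$, then every $c$-optimal route has stretch at most $\kappa$. Indeed, its portion from $v_i$ to $v_j$ is also optimal, so this portion has latency between $t_j-t_i$ and $\kappa D_{ij}$.

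### B. Unfoldings

**Definition 1 (Unfolding).** An *unfolding* of $G_O$ is a DAG $G=(I,A)$ with one source and one sink, together with an incidence-preserving map from its nodes and arcs to those of $G_O$ that sends the source to $o$ and the sink to $d$. Its size is $|I|+|A|$. It is *cycle-free* if every source-sink path projects to a route, and we then write $\mathbf R(G)$ for the set of these routes. It is *unambiguous* if distinct source-sink paths have distinct projections.

The CoDAG of [1] is a cycle-free unfolding that contains every route. Unambiguity matters because the logit model gives a route one share for each of its copies.

**Definition 2 ($(\kappa,\varepsilon)$-CoDAG).** A cycle-free unfolding $G$ *$\varepsilon$-serves* $c$ if
$$\min_{r\in\mathbf R(G)}c(r)\le(1+\varepsilon)\operatorname{opt}(c).$$
It is a *$(\kappa,\varepsilon)$-CoDAG* if it is unambiguous and $\varepsilon$-serves every $c\in\mathcal C_\kappa$.

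**Remark 1.** Keeping every route costs exponential size. In a complete two-way network, fix $x\ne o,d$. For each set $X$ of other intermediate nodes, take a route that visits $X$, then $x$, then all remaining nodes. No two of these routes can share a copy of $x$, since one of the two spliced walks would repeat a node. Thus $2^{|I_O|-3}$ copies are needed.

**Remark 2.** Dial's DAG can lose the whole factor $\kappa$. Give arcs $(o,d)$, $(o,x)$, $(x,d)$ lengths $1$, $1+\delta$, $\delta$. Dial's rule discards $(x,d)$. If only $(o,d)$ is congested, the remaining route has latency up to $\kappa$, while the discarded one has latency $1+2\delta$.

## III. SIZE CHARACTERIZATION

### A. Construction for Arbitrary Networks

**Theorem 1.** *Let $\kappa\ge1$ and $0<\varepsilon\le1/2$. There is a bound*
$$M=(n\kappa/\varepsilon)^{O(\kappa^2\log(\kappa/\varepsilon))}$$
*such that the following hold for every network of size $n$.*

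1. *There is a $(\kappa,\varepsilon)$-CoDAG of size at most $M$. It can be computed in time $(n\kappa/\varepsilon)^{O(\kappa^2\log(n\kappa/\varepsilon))}$.*
2. *If vectors from $\mathcal C_\kappa$ arrive one at a time, one can maintain a cycle-free unambiguous unfolding that $\varepsilon$-serves all vectors seen so far, in time at most $M$ per vector. The unfolding only grows, and its size never exceeds $M$.*
3. *A cycle-free, possibly ambiguous, unfolding that $\varepsilon$-serves all of $\mathcal C_\kappa$ can be computed in time at most $M$.*

To prove Theorem 1, we attach an *annotation* to each walk. It arranges the positions $0,\dots,p$ in a tree and gives each position $i$ an *end* $e_i$ and a *horizon* $h_i$. Begin with the root $0$ and $e_0=h_0=\infty$. Once $e_i$ and $h_i$ are known, proceed as follows.

**(S1)** The *window* of $i$ is $V_i=\{j\in[i,p]:t_j\le h_i\}$. For $j\in V_i$, set
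$$\psi_i(j)=D_{ij}-\frac{t_j-t_i}{2\kappa}.$$

**(S2)** For $j\in V_i$, let $\mu_i(j)$ be the last minimizer of $\psi_i$ on $V_i\cap[j,p]$. Call $j$ an *$i$-record* if $\mu_i(j)=j$, that is, if $\psi_i$ is strictly larger at all later positions in $V_i$. Then $\mu_i(j)$ is the first $i$-record at or after $j$.

**(S3)** Cut the sequence $i+1,\dots,\min(e_i,p)$ after every $i$-record. The first position $m$ of each piece is a *child* of $i$, and $e_m$ is the last position of that piece. Thus we set
$$e_m=\min\{e_i,\mu_i(m)\},\qquad U_m=(t_{m-1},t_{e_m}],\qquad h_m=t_{m-1}+4\kappa|U_m|.\tag{1}$$

Every position is reached exactly once. The positions in $[i,e_i]$ are $i$ and its descendants, and they all lie in $V_i$. We regard $v_i$ as a landmark that is remembered during $V_i$. The walk is *certified* if
$$t_j-t_i\le\kappa D_{ij}\qquad\text{for all $i$ and all } j\in V_i.\tag{2}$$
Every route of stretch at most $\kappa$ is certified. The next two lemmas show that forgetting landmarks is safe, and that few are remembered most of the time.

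**Lemma 1.** *A certified walk has stretch at most $4\kappa$. In particular, it is a route.*

Let $N(t)$ be the number of positions $m\ge1$ with $t_{m-1}<t\le h_m$. Exactly $1+N(t_j)$ landmarks are remembered at position $j$.

**Lemma 2.** *Put $z=1/(72\kappa^2)$. For every certified walk and every integer $K\ge0$,*
$$|\{t\in(0,t_p]:N(t)\ge K\}|\le\tfrac43(1+z)^{-K}\,t_p.$$

*Proof sketch for Theorem 1.* The annotation can be verified one arc at a time from the list of remembered landmarks. These lists therefore form an unambiguous DAG of certified walks, which is cycle-free by Lemma 1. We keep the nodes whose lists have at most $K$ entries. Between two such nodes we keep one connection through longer lists for each possible last arc. By Lemma 2, this alters only an exponentially small fraction of any optimal route. Both lemmas and the theorem are proved in Appendix A.

### B. A Matching Lower Bound

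**Theorem 2.** *For every $\kappa>1$ there are positive constants $\alpha_\kappa,\varepsilon_\kappa,n_\kappa$ with the following property. If $n\ge n_\kappa$ and $1/n\le\varepsilon\le\varepsilon_\kappa$, there is a two-way network of size at most $n$, with integer lengths and $D(o,d)\le n^2$, on which every cycle-free unfolding that $\varepsilon$-serves all of $\mathcal C_\kappa$ has at least*
$$n^{\alpha_\kappa\ln(1/\varepsilon)}$$
*nodes. For $\kappa\ge2$, one can take $\alpha_\kappa$ proportional to $\kappa$.*

*Proof sketch.* A route passes inward through about $\log(1/\varepsilon)$ layered expanders of decreasing scale, and then returns outward through the same expanders. To avoid its own earlier trace, it must carry $\Omega(\log n)$ bits about each expander through the turning point. See Appendix B.

**Remark 3.** Theorem 2 needs no complexity assumption and allows ambiguous unfoldings. Together with Theorem 1, it shows that the worst-case size is $n^{\Theta(\log(1/\varepsilon))}$ for fixed $\kappa>1$ and $\varepsilon$ in the stated range. In particular, exact optimality requires superpolynomial size as soon as $\kappa>1$.

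### C. Keeping Every Route That Can Be Optimal

The *doubling constant* $\lambda$ is the least integer $\lambda\ge2$ such that each set $\{u:D(u,v)\le2R\}$, with $R>0$, can be covered by $\lambda$ sets of diameter at most $R$. Diameter is taken over ordered pairs, so one-way streets are allowed. Always $\lambda\le n$, and $\lambda$ is bounded on two-way rectangular grids with comparable block lengths.

**Theorem 3.** *Suppose the lengths are integers. Let $\kappa\ge1$, $T=\lceil\kappa D(o,d)\rceil$ and $0<\delta\le1$. In time*
$$n^{O(1)}(2T)^{O(\kappa\log\lambda/\delta)}$$
*one can build a $(\kappa,0)$-CoDAG that contains every route of stretch at most $\kappa$, and no route of stretch above $(1+\delta)\kappa$.*

*Proof sketch.* At each dyadic time scale, remember $O(\kappa/\delta)$ recent locations, each with precision proportional to that scale. See Appendix C.

**Remark 4.** For $\lambda=n$, $\delta=1$, $\kappa\le n$ and $D(o,d)\le n^2$, the bound is $n^{O(\kappa\log n)}$. Theorem 2 with $\varepsilon=1/n$ shows that this exponent is optimal up to an absolute constant when $\kappa\ge2$ and $n\ge n_\kappa$.

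## IV. EQUILIBRIUM AND LEARNING DYNAMICS

Let $g_o>0$ be the demand and $\beta>0$ the logit parameter. Assume that each latency function $s_a:[0,g_o]\to[\ell_a,\kappa\ell_a]$ is increasing and Lipschitz. Let $\Lambda>0$ be the sum of the Lipschitz constants over $A_O$.

As in [1], travelers on $G$ choose arcs by a softmax of the latencies-to-go, and all copies of an arc share its congestion. The resulting arc flow is the *logit loading*. The CoDAG equilibrium is a flow that equals the logit loading at its own latencies.

Let $W[0]$ be the logit loading at zero flow, and let $Y[\tau]$ be the logit loading at the latencies produced by $W[\tau]$. Suppose a fraction $\eta$ of travelers replans in each round:
$$W[\tau+1]=(1-\eta)W[\tau]+\eta Y[\tau],\qquad \eta=\min\Big\{1,\frac2{\beta g_o\Lambda}\Big\}.\tag{3}$$
One round takes time linear in the size of $G$.

**Theorem 4.** *Under these assumptions, a $(\kappa,\varepsilon)$-CoDAG $G$ has a unique equilibrium $\bar w$. Let $\bar c$ be its latency vector.*

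1. *The mean trip latency at $\bar w$ is at most $(1+\varepsilon)\operatorname{opt}(\bar c)+\beta^{-1}\ln|\mathbf R(G)|$, where $|\mathbf R(G)|\le2^n$.*
2. *For every arc $a$ of $G$, we have $|W_a[\tau]-\bar w_a|^2\le\beta\Lambda g_o^3(1-\eta/2)^\tau$.*

The benchmark $\operatorname{opt}(\bar c)$ ranges over all routes of $G_O$, including those absent from $G$. Rule (3) is successive averaging [20] with a constant step. Its analysis in Appendix D is the standard conditional gradient argument [21] applied to Fisk's objective [19]. Combined with Theorem 1, it gives rounds of polynomial cost on every network, for fixed $\kappa$ and $\varepsilon$.

## V. CONCLUSION AND FUTURE WORK

Under bounded congestion, a cycle-free arc-based model with near-optimal routes needs only polynomial size, and the worst-case exponent grows like $\log(1/\varepsilon)$. The constants in our exponents are large, and we make no claim about practical running times. Our equilibrium is the logit equilibrium on the retained routes. At finite $\beta$, it need not be close to the logit equilibrium on all routes.

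Two questions remain. The dependence of the exponent on $\kappa$ lies between linear and roughly quadratic. Also, we do not know whether an unambiguous $(\kappa,\varepsilon)$-CoDAG can be built entirely in advance in polynomial time.

## APPENDIX

### A. Proofs for Section III-A

On a certified walk, (2) gives
$$\psi_i(j)\ge\frac{t_j-t_i}{2\kappa}\qquad(j\in V_i).\tag{4}$$
Since $\psi_i(i)=0$, position $i$ is an $i$-record. By (S3), $m-1$ is therefore an $i$-record for every child $m$ of $i$. This means that
$$D_{ij}>D_{i,m-1}+\frac{t_j-t_{m-1}}{2\kappa}\qquad(j\in V_i,\ j\ge m).\tag{5}$$

#### 1) Proof of Lemma 1

Take positions $x<j$. If $j\in V_x$, apply (2). Otherwise, climb the tree from $x$ to the first ancestor $i$ with $j\in V_i$. It exists because $V_0$ contains all positions. Let $m$ be the child of $i$ on this climb, possibly $x$ itself. Since $j\notin V_m$,
$$t_j-t_{m-1}>4\kappa|U_m|.$$
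Since $m\le x\le e_m$, the triangle inequality gives
$$D_{ij}\le D_{i,m-1}+|U_m|+D_{xj}.$$
Comparing with (5), we obtain
$$D_{xj}>\frac{t_j-t_{m-1}}{2\kappa}-|U_m|>\frac{t_j-t_{m-1}}{4\kappa}\ge\frac{t_j-t_x}{4\kappa}.\qquad\blacksquare$$

#### 2) Proof of Lemma 2

Write $\ell_m=t_m-t_{m-1}$. For a child $m$ of $i\ge1$,
$$\psi_i(\mu_i(m))\le\psi_i(m)\le\psi_i(m-1)+\ell_m.$$
The first child is $i+1$, and the child following $m$ is $\mu_i(m)+1$. For the last child, $\mu_i(m)\ge e_i$. Summing these inequalities and using (4) gives
$$\sum_{m\text{ child of }i}\ell_m\ge\frac{t_{e_i}-t_i}{2\kappa},\qquad\text{so}\qquad |U_i|\le\ell_i+2\kappa\sum_{m\text{ child of }i}\ell_m.\tag{6}$$
This also holds when $i$ has no children.

Let $X$ be a bounded interval, and sum (6) over all $i\ge1$ with $U_i\subseteq X$. Every arc that appears is traversed within $X$. It appears at most once for its own position and once for its parent. The interval $H_i=(t_{i-1},h_i]$ contains $U_i$ and has length $4\kappa|U_i|$, so
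$$\sum_{i:\,U_i\subseteq X}|H_i|\le4\kappa(1+2\kappa)|X|\le12\kappa^2|X|.\tag{7}$$
In particular, $\sum_i|H_i|\le12\kappa^2t_p$. Moreover, any $H_m$ that meets $H_i$ and is no longer than it lies in the threefold dilation of $H_i$. By (7), these intervals have total length at most $36\kappa^2|H_i|$.

For $q\ge1$, the integral $\int\binom{N(t)}q\,dt$ is the sum of the measures of the intersections of $q$ distinct members of the family $(H_i)$. Order each intersecting $q$-set by decreasing length, and bound its intersection by the length of its last member. Summing over the last member, then the one before it, and so on, yields
$$\int\binom{N(t)}q\,dt\le12\kappa^2(36\kappa^2)^{q-1}t_p.$$
Since $36\kappa^2z=1/2$, the binomial theorem gives
$$\int_0^{t_p}(1+z)^{N(t)}dt\le t_p\Big(1+\frac13\sum_{q\ge1}2^{-q}\Big)=\frac43t_p.$$
Markov's inequality completes the proof. ∎

#### 3) Proof of Theorem 1

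**Step 1: Integer lengths.** Put $\theta=\varepsilon D(o,d)/(3\kappa n)$ and $\ell'_a=\lceil\ell_a/\theta\rceil$. For $c\in\mathcal C_\kappa$, put $c'_a=c_a\ell'_a/\ell_a$. Then
$$\ell'_a\le c'_a\le\kappa\ell'_a,\qquad c_a\le\theta c'_a\le c_a+\kappa\theta.$$
If a route $r$ is $(1+\varepsilon/3)$-optimal for $c'$, it follows that
$$c(r)\le(1+\varepsilon/3)(\operatorname{opt}(c)+\kappa\theta n)\le(1+\varepsilon/3)^2\operatorname{opt}(c)\le(1+\varepsilon)\operatorname{opt}(c).$$
We may therefore work with $\ell'$ and $c'$, and aim for accuracy $\varepsilon/3$. Drop the primes. Now all lengths are integers, and
$$T:=\lceil\kappa D(o,d)\rceil=O(\kappa^2n/\varepsilon).$$
Every optimal route is certified and has length at most $T$.

**Step 2: The DAG of certified walks.** Encode position $j$ by its *stamp* $(v_j,t_j)$, and compare stamps by time. The *state* of a walk at $j$ consists of this stamp and the list of entries
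$$(i,\ e_i,\ h_i,\ \mu_i(j)),\qquad\text{one for each $i$ with } j\in V_i.$$
All positions in an entry are encoded as stamps. Each field has $(nT)^{O(1)}$ possible values, because a finite $h_i$ is determined by two integers in $[0,T]$. The values of $D_{ij}$ and $\psi_i(j)$ can be computed from the stamps alone.

Consider all formal states of this form with times at most $T$. For an arc $a=(v,v')$, place a copy of $a$ from a state with stamp $j=(v,t)$ to a state with stamp $m=(v',t+\ell_a)$ whenever the following rules hold.

- **(R1)** The second list consists of the entries of the first with $t_m\le h_i$, with their first three fields unchanged, and one new entry whose first field is $m$.
- **(R2)** For each entry $i$ of the first list, $\mu_i(j)=j$ if the entry is dropped or if $\psi_i(j)<\psi_i(\mu_i(m))$. Otherwise, $\mu_i(j)=\mu_i(m)$.
- **(R3)** The new entry satisfies (1), where $i$ is the latest retained entry with $e_i\ge m$.
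- **(R4)** Every retained entry satisfies $t_m-t_i\le\kappa D_{im}$.

The source has stamp $(o,0)$ and the single entry $(0,\infty,\infty,0)$. A state is *final* if its node is $d$ and every fourth field equals its own stamp. Delete everything that is not on a path from the source to a final state, and call the result $G^*$. It is acyclic because time increases along arcs.

The states of a certified walk of length at most $T$ form such a path. Here we use that the parent of $m$ is the largest $i<m$ with $e_i\ge m$, and that $m$ lies in its parent's window.

Conversely, take any path from the source to a final state. We show by induction on $i$ that its entries are those in the annotation of the projected walk. Suppose $e_i$ and $h_i$ are correct, as they are for $i=0$. By (R1), entry $i$ is present exactly on $V_i$. By (R2) or the final condition, its fourth field is correct at the last position of $V_i$. Backward induction using (R2) makes it correct throughout $V_i$. Once all entries before $m$ are correct, (R3) makes $e_m$ and $h_m$ correct. Finally, (R4) is (2).

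Hence the paths from the source to the final states correspond bijectively to the certified walks of length at most $T$. By Lemma 1, all of these are routes.

**Step 3: Condensation.** Merge final states that have equal times. Set
$$K=\left\lceil\frac{\ln(4\kappa/\varepsilon)}{\ln(1+z)}\right\rceil=O(\kappa^2\log(\kappa/\varepsilon)).$$
Call a state *small* if it is final or has at most $K$ entries, and *large* otherwise. A *link* is a path in $G^*$ between two distinct small states whose interior states are all large. Its *type* consists of its two end states and the image in $A_O$ of its last arc. Links of the same type have the same length, because states record time.

Keep one link of each type that occurs. Give each kept link its own copies of its interior states, and merge the final states into one sink. Call the result $G$. There are $(nT)^{O(K)}$ types, and each link has fewer than $n$ arcs, so $G$ has size at most $M$.

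A path of $G^*$ from the source to a final state splits into links in exactly one way. Distinct source-sink paths of $G$ therefore give distinct paths of $G^*$. Thus $G$ is cycle-free and unambiguous.

**Step 4: Accuracy.** Let $r$ be optimal for $c\in\mathcal C_\kappa$. Split its path in $G^*$ into links, and replace each by the kept link of the same type. This produces $r'\in\mathbf R(G)$.

If the state of $r$ at $j$ is large, then $N(t_j)\ge K$. Every $H_m$ that contains $t_j$ contains $(t_{j-1},t_j]$, so $N\ge K$ on that whole interval. By Lemma 2, the arcs of $r$ that enter large states have total length at most $\frac43(1+z)^{-K}t_p$.

These are exactly the arcs that are not last in their link. The replacement preserves their total length and keeps the last arc of each link. Hence
$$c(r')\le c(r)+\tfrac43\kappa(1+z)^{-K}t_p\le(1+\varepsilon/3)\,c(r).\tag{8}$$

Since every arc has length at least $1$, Lemma 2 also shows that no state of $G^*$ has more than $O(\kappa^2\log 2T)$ entries. We can enumerate the formal states up to this bound and find the links by graph search, in time $(nT)^{O(\kappa^2\log 2T)}$. This proves part 1.

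**Step 5: Online construction.** Begin with no links. When $c$ arrives, compute an optimal route and its annotation, and split its state sequence into links. Add each link whose type has not appeared before, as in Step 3. This takes polynomial time and does not require constructing $G^*$. Every added link lies on a source-sink path. The arguments of Steps 3 and 4 apply to the links kept so far, which proves part 2.

**Step 6: Construction with ambiguity.** A *ball* is a set $\{x:D(u,x)<R\}$. There are at most $n^2$ distinct balls. Take as nodes the pairs $(v,S)$, where $v\ne d$ and $S\ni v$ is a union of at most $K$ balls, together with the sink $(d,I_O)$. The source is $(o,\{o\})$.

Consider nodes $(u,S)$ and $(v,S')$ with $S\subset S'$ and $v\notin S$, and an arc $a$ into $v$. Among the simple paths from $u$ to $v$ that end with $a$ and whose nodes after $u$ lie in $S'\setminus S$, choose a shortest one, if any exists. Join the two nodes by a private copy of it. Finally, delete everything that is not on a source-sink path. This takes time $n^{O(K)}$. The result is cycle-free, because successive differences $S'\setminus S$ are disjoint.

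Let $r$ be an optimal route. For $i\le j<p$, with the convention $t_{e_0}=\infty$, define the ball
$$B_i(j)=\{x:\ D(v_i,x)\le t_{e_i}-t_i,\ \text{ and } D(v_i,x)<D_{ij'}\text{ for all }j'>j\}.$$
The sets $S_j=\bigcup_{i\le j}B_i(j)$ increase with $j$. Each contains $v_0,\dots,v_j$ and no later node of $r$.

Suppose $m\le j$ and $j\notin V_m$, and let $i$ be the parent of $m$. We claim that $B_m(j)\subseteq B_i(j)$. For $x\in B_m(j)$,
$$D(v_i,x)\le D_{i,m-1}+|U_m|\le t_{e_i}-t_i.$$
Take $j'>j$. If $j'\in V_i$, then (5) gives $D_{ij'}>D_{i,m-1}+2|U_m|$. Otherwise $i\ge1$, and since $r$ has stretch at most $\kappa$,
$$D_{ij'}>(h_i-t_i)/\kappa\ge3|U_i|>t_{e_i}-t_i.$$
In both cases $D(v_i,x)<D_{ij'}$, which proves the claim.

Thus $S_j$ is the union of the balls of the landmarks remembered at $j$. So $(v_j,S_j)$ is an available node whenever $0<j<p$ and the state at $j$ is small. Use the source for $j=0$ and the sink for $j=p$. Each link of $r$ then has a substitute with the same last arc and no greater length. The estimate (8) applies again, which proves part 3. ∎

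### B. Proof of Theorem 2

We use the Margulis–Gabber–Galil theorem [18, Section 8]. For every perfect square $\nu$, there is an 8-regular multigraph on $\nu$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2$. A fixed power of it has degree $\Delta$, an absolute constant, and a symmetric transition matrix $\mathsf W$ with
$$\|\mathsf W-\nu^{-1}\mathbf1\mathbf1^\top\|\le1/4.$$

Choose a square $\nu\in[\sqrt n/4,\sqrt n]$, and set
$$\gamma=\frac{\kappa-1}2,\qquad b=\Big\lfloor\frac{\ln\nu}{4\ln2\Delta}\Big\rfloor,\qquad k=\Big\lfloor\frac{\gamma b}2\Big\rfloor,$$
$$q=\Big\lceil2+\frac2\gamma\Big\rceil,\qquad \rho=q+\Big\lceil\frac{4q+4+4\gamma}\gamma\Big\rceil.$$
Let $J$ be the largest integer with
$$\kappa\varepsilon\rho^J\le\min\{1,\gamma/40\}.\tag{9}$$
For small $\varepsilon_\kappa$ and large $n_\kappa$, we have $J\ge\ln(1/\varepsilon)/(2\ln\rho)$ and $k\ge\max\{12,\gamma b/4\}$.

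**The network.** All edges are two-way. There are hubs $u_j,u'_j$ for $0\le j\le J$, with $u_0=u'_0$, $o=u_J$ and $d=u'_J$. Write $B_j=b\rho^{j-1}$. Stage $j\in\{1,\dots,J\}$ has layers $0,\dots,k$ of $\nu$ nodes each, and the following edges.

- Nodes $x,y$ in consecutive layers are joined by an edge of length $\rho^{j-1}$ if $\mathsf W_{xy}>0$.
- *Outer connectors* of length $qB_j$ join every node of layer $0$ to both $u_j$ and $u'_j$.
- *Inner connectors* of length $B_j$ join every node of layer $k$ to both $u_{j-1}$ and $u'_{j-1}$.

The size is $O(Jk\nu)$, which is at most $n$ for large $n$.

**A random route.** In each stage, draw two independent stationary $\mathsf W$-walks $P_j,Q_j$ across the layers. Within the layered graph, at most $(2\Delta)^{2b}\le\sqrt\nu$ nodes are fewer than $2b$ edges from a given node. Each node lies on $Q_j$ with probability $1/\nu$. The two walks are therefore at least $2b$ edges apart in that graph with probability at least $1-(k+1)/\sqrt\nu\ge1/2$. Condition on this event, independently in each stage, and let
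$$r=u_J\,P_J\,u_{J-1}\cdots P_1\,u_0\,Q_1\,u'_1\cdots Q_J\,u'_J,$$
where each $Q_j$ is traversed from layer $k$ to layer $0$.

**The route $r$ has stretch at most $1+\gamma$.** Let $E_j$ be its length from $u_j$ to $u'_j$, so that $E_0=0$. Each of $P_j,Q_j$ has length at most $\gamma B_j/2$. By induction,
$$E_j\le(2q+2+\gamma)B_j+E_{j-1}\le(2q+2+2\gamma)B_j\le\gamma B_{j+1}/2.\tag{10}$$
Together with (9), this also gives $D(o,d)\le n^2$ for large $n$.

Take a subroute, let $j$ be the highest stage whose edges it uses, and write $B=B_j$. The portion of $r$ between its two outer connectors of stage $j$ has length at most $(2+2\gamma)B\le\gamma qB$. There are three cases.

1. Exactly $m\in\{1,2\}$ of the ends lie in $\{u_j,u'_j\}$. These hubs are nonadjacent, and all their edges have length at least $qB$. The distance between the ends is at least $mqB$, and the length is at most $mqB+\gamma qB$.
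2. One end lies on $P_j\cup Q_j$, and the other lies on $r$ between $u_{j-1}$ and $u'_{j-1}$. The distance is at least $B$, and the length is at most $\gamma B/2+B+E_{j-1}\le(1+\gamma)B$.
3. Both ends lie on $P_j\cup Q_j$. The length is at most $2(1+\gamma)B$, which suffices if the distance is at least $2B$. Otherwise, a shortest path between the ends stays in the layered graph and has fewer than $2b$ edges. Both ends then lie on the same walk. The subroute is itself shortest, since every edge changes the layer by one.

**A nearly optimal route nearly equals $r$.** Set $c_a=\ell_a$ on the directed arcs of $r$, and $c_a=\kappa\ell_a$ elsewhere. An unfolding $G$ as in the theorem contains a route $r'$ with $c(r')\le(1+\varepsilon)E_J$.

Split $r'$ at its visits to nodes of $r$. Each piece is either an arc of $r$ or an *excursion* that uses no arc of $r$. Let the two kinds have total lengths $L_0$ and $L_1$. The *shift* of an excursion is the length of $r$ between its ends. By symmetry of $D$ and the stretch bound, the total shift is at most $(1+\gamma)L_1$. Hence $E_J\le L_0+(1+\gamma)L_1$, and
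$$c(r')=L_0+(1+2\gamma)L_1\ge E_J+\gamma L_1.$$
By (9) and (10), the total shift is at most
$$\kappa\varepsilon E_J/\gamma\le\kappa\varepsilon b\rho^J/2\le\min\{b/2,\ k/20\}.$$

Connectors have length at least $b$, so no excursion has its ends on opposite sides of a connector of $r$. Thus $r'$ passes through $u_0$, meets the $P_j$ only before $u_0$, and meets the $Q_j$ only after it. Every node of $r$ missed by $r'$ lies between the ends of an excursion. Since lengths are at least $1$, at most $k/20$ nodes are missed.

**Counting copies of $u_0$.** For a copy $x$ of $u_0$ in $G$, let $S_x\subseteq I_O$ consist of the images of all nodes that precede $x$ on some path. No route through $x$ visits $S_x$ after $x$, since splicing would then produce a repeated node. So if $r'$ uses $x$, the following event holds:

$(\ast)$ In every stage $j$, and in all but at most $k/20$ layers, the node of $P_j$ is in $S_x$ and the node of $Q_j$ is not.

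Fix $x$, a stage, and a set of at most $k/20$ exceptional layers. Before conditioning, $(P_j,Q_j)$ is a stationary chain with matrix
$$\mathsf W'=\mathsf W\otimes\mathsf W=\mathbf u\mathbf u^\top+\mathsf E,\qquad\|\mathsf E\|\le1/4,$$
where $\mathbf u$ is the constant unit vector. Let $\Pi_i$ be the coordinate projection onto the pairs allowed in layer $i$, with $\Pi_i$ the identity in an exceptional layer.

In a nonexceptional layer, the allowed pairs form the product of a set and its complement. They have density at most $1/4$, so $\|\Pi_i\mathbf u\|\le1/2$. Consequently $\|\Pi_{i-1}\mathsf W'\Pi_i\|\le1/2$ for at least $0.9k$ values of $i$, and this norm is at most $1$ for the others. The probability that all constraints hold is
$$\mathbf u^\top\prod_{i=1}^k(\Pi_{i-1}\mathsf W'\Pi_i)\,\mathbf u\le2^{-0.9k}.$$

By the entropy bound for binomial sums, there are at most $2^{0.29(k+1)}$ exceptional sets. Conditioning costs a factor of at most $2$. As $k\ge12$, each stage satisfies $(\ast)$ with probability at most $2^{-k/2}$. The stages are independent, so $(\ast)$ has probability at most $2^{-kJ/2}$ for each $x$.

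Every outcome satisfies $(\ast)$ for some $x$. Therefore $G$ has at least
$$2^{kJ/2}\ge n^{\Omega(\gamma\ln(1/\varepsilon)/\ln\rho)}$$
nodes. For $\kappa\ge2$, we have $\gamma\ge\kappa/4$ and $\rho\le66$, which gives the last assertion. ∎

### C. Proof of Theorem 3

Put $K=\lceil16\kappa/\delta\rceil$. For each scale $\sigma\in\{1,2,4,\dots\}$ with $\sigma\le T$, choose a maximal node set $Z_\sigma$ whose distinct members $x,y$ satisfy $\max\{D(x,y),D(y,x)\}\ge\sigma$. Assign to every node a representative in $Z_\sigma$ at distance at most $\sigma-1$ in both directions.

Divide the nonnegative integer times into consecutive blocks of $\sigma$ times each. The *mark* of a block is the representative of the first node that the walk reaches during that block. If it reaches none, the block is unmarked. A state consists of the current node, the current time $t\le T$, and, at each scale, the marks of the current block and the previous $K$ blocks. A state and an outgoing arc determine the next state.

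Allow arrival at $(v,t)$ only if every stored mark $y$, from a block of scale $\sigma$ with last time $f$, satisfies
$$t-f\le\kappa\,(D(y,v)+\sigma-1).\tag{11}$$
Generate the allowed states by forward search, stopping at $d$. Merge the states at $d$ into a sink, and delete the states that cannot reach it. The resulting unfolding is unambiguous because transitions are deterministic.

**Routes of stretch at most $\kappa$ are retained.** If $v_i$ is the first node of the marked block, then
$$t-f\le t-t_i\le\kappa D(v_i,v)\le\kappa(\sigma-1+D(y,v)).$$

**Retained walks have stretch at most $(1+\delta)\kappa$.** For $i<j$, put $L=t_j-t_i$, and choose the least scale with $L\le K\sigma$. Then $\sigma-1<2L/K$. The mark $y$ of the block containing $t_i$ is still stored at position $j$. It satisfies $D(y,v_j)\le2(\sigma-1)+D_{ij}$, and its block has $f\le t_i+\sigma-1$. By (11),
$$L\le\kappa D_{ij}+(3\kappa+1)(\sigma-1)\le\kappa D_{ij}+\delta L/2.$$
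Thus $L\le(1+\delta)\kappa D_{ij}$. In particular, the unfolding is cycle-free.

**Size.** Let $g\ge1$ be an integer. By iterated doubling, $\{u:D(u,v)\le4g\sigma\}$ is covered by $\lambda^{\lceil\log_28g\rceil}\le\lambda^{3g}$ sets of diameter at most $\sigma/2$. Each of them contains at most one member of $Z_\sigma$.

Fix the current node $v$, and specify the marks at scale $\sigma$ backward in time. There are at most $2^K$ patterns of marked blocks. The current mark $y$ has $D(y,v)\le2\sigma$, which leaves at most $\lambda^3$ choices. Successive marks $y,y'$ whose blocks are $g$ apart satisfy $D(y,y')\le(g+3)\sigma\le4g\sigma$. Given $y'$, this leaves at most $\lambda^{3g}$ choices for $y$.

The gaps sum to at most $K$, so each scale contributes a factor of at most $\lambda^{4K+3}$. The number of states is therefore at most
$$n(T+1)\,\lambda^{(4K+3)(1+\log_2T)}=n\,(2T)^{O(\kappa\log\lambda/\delta)}.$$
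The forward search runs within the stated bound. ∎

### D. Proof of Theorem 4

Write $g=g_o$. For a flow $x$ on $\mathbf R(G)$ with total $g$, let $w_a(x)$ be its load on $a\in A_O$. Define $\Phi=f+h$, where
$$f(x)=\sum_{a\in A_O}\int_0^{w_a(x)}s_a(u)\,du,\qquad h(x)=\frac1\beta\sum_rx_r\ln\frac{x_r}g.$$
Let $c=\nabla f(x)$ be the vector of route latencies. Let $y=y(x)$ be the flow with $y_r\propto e^{-\beta c_r}$, which minimizes $\langle c,\cdot\rangle+h$.

The softmax probabilities telescope along each path of $G$. Since $G$ is unambiguous, the logit loading is the arc flow of $y(x)$. Equilibria therefore correspond to solutions of $x=y(x)$. This is the optimality condition for the strictly convex function $\Phi$, so it has exactly one solution $\bar x$.

**Part 1.** Compare $\bar x$ with the flow concentrated on the best route of $G$. Since $h\ge-(g/\beta)\ln|\mathbf R(G)|$, the mean latency is at most
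$$\min_{r\in\mathbf R(G)}\bar c(r)+\beta^{-1}\ln|\mathbf R(G)|.$$
Now use $\bar c\in\mathcal C_\kappa$. A route is determined by its set of arcs, so $|\mathbf R(G)|\le2^n$.

**Part 2.** Rule (3) is induced by $x^+=(1-\eta)x+\eta y$. Put
$$\Gamma=\langle c,x-y\rangle+h(x)-h(y)=\frac g\beta\,\mathrm{KL}\Big(\frac xg\,\Big\|\,\frac yg\Big).$$
Convexity of $f$ gives $\Gamma\ge\Phi(x)-\Phi(\bar x)$, and Pinsker's inequality gives $\|x-y\|_1^2\le2\beta g\Gamma$. Also $|w_a(x)-w_a(y)|\le\|x-y\|_1/2$. Using convexity of $h$ and the Lipschitz bounds,
$$\Phi(x^+)\le\Phi(x)-\eta\Gamma+\frac{\eta^2\Lambda}8\|x-y\|_1^2\le\Phi(x)-\frac\eta2\Gamma.$$
So $\Phi-\Phi(\bar x)$ shrinks by a factor of $1-\eta/2$ in each round.

The initial flow minimizes $\langle\nabla f(0),\cdot\rangle+h$, and $\Phi$ exceeds this function by an amount in $[0,\Lambda g^2/2]$. The initial gap is therefore at most $\Lambda g^2/2$. Finally, convexity of $f$ at $\bar x$ and Pinsker's inequality give
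$$\|x-\bar x\|_1^2\le2\beta g\,(\Phi(x)-\Phi(\bar x)).$$
Each arc flow differs from its equilibrium value by at most $\|x-\bar x\|_1$, which proves the bound. ∎
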